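# Supermodularity of Conditioning and the Number of Sequential Steps for Submodular Planning on Large Sensor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When each of $n$ agents chooses among $m$ actions, constant-factor submodular maximization requires $\Omega(\log m/\log\log m)$ sequential rounds of function evaluations. We show that supermodularity of conditioning, a third-order monotonicity property, lowers this barrier when redundancy is diffuse, and we determine by how much. Diffuse means that the Euclidean norm of the pairwise redundancies between agents is at most $\Lambda/n$ times the optimum. For such problems, a centralized planner attains ratio $1-1/e-\epsilon$ in $O_\epsilon((\log m)^{2/3})$ rounds. The number of rounds depends on neither $n$ nor $\Lambda$, and the total work is $\exp(O_\epsilon(\Lambda^2\log^4 m))\,\mathrm{poly}(n,m)$. Conversely, planners that make $\exp(o(n))$ evaluations need $\Omega((\log m/\log\log m)^{2/3})$ rounds for any constant ratio, even when $\Lambda$ depends only on $m$. With a fourth order of monotonicity, the answer for diffuse problems is $\Theta(\sqrt{\log m})$, and it remains so at every higher fixed order.**

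## I. Introduction

A team of sensing agents can obtain half of the optimal value of a monotone submodular objective by planning one agent at a time [2], and continuous methods raise this fraction to $1-1/e$ [3]. On a large network, the length of the chain of dependent decisions becomes the main cost. Letting greedy agents decide simultaneously shortens the chain but can destroy the guarantee [4, 5].

Corah and Michael [1] recover the guarantee from two assumptions. The first is *supermodularity of conditioning*: the redundancy between two actions can only shrink as other actions are selected. The second is that the total pairwise redundancy is at most $\alpha$ times the optimum. Their planner then reaches ratio $(1-\epsilon)/2$ in $\lceil\alpha/\epsilon\rceil$ steps. They also observe that the first assumption does not improve the approximation ratios attainable in the worst case. This work asks whether it reduces the number of sequential steps when $\alpha$ is large.

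For general submodular objectives on $N$ elements, Balkanski and Singer [6] prove that $\Omega(\log N/\log\log N)$ rounds of evaluations are necessary. Li et al. [7] strengthen this for ratios near $1-1/e$, and polylogarithmically many rounds suffice on matroids [8, 9]. Under a cardinality constraint, Cervenjak et al. [10] use bounded pairwise overlap to remove the dependence on $N$. The third-order property is known as 3-increasing [11] or second-order supermodular, and it improves online and dynamic algorithms [12, 13]. We know of no earlier lower bound on rounds for this class, and of no sublogarithmic upper bound that is independent of the total redundancy.

Table I summarizes our results. Within the class of diffuse problems, the exponent of $\log m$ drops to $2/3$ at the third order of monotonicity, drops to $1/2$ at the fourth, and stays there at every higher fixed order.

**TABLE I:** Steps for a constant ratio on diffuse problems, as $n\to\infty$

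| Objective | Necessary (Theorem 9) | Sufficient (Theorem 6) |
|---|---|---|
| Order 2 (submodular) | $\Omega(\log m/\log\log m)$, after [6] | not treated here |
| Order 3 (supermodularity of conditioning) | $\Omega((\log m/\log\log m)^{2/3})$ | $O((\log m)^{2/3})$ |
| Any fixed order $d\ge4$ | $\Omega_d(\sqrt{\log m})$ | $O(\sqrt{\log m})$ |

The lower bounds allow $\exp(o(n))$ evaluations. The upper bounds use polynomially many in $n$ when $m$ and the diffuseness parameter $\Lambda$ are fixed, with a coefficient exponential in $\Lambda^2\log^4m$.

Several ingredients are borrowed. The planner guesses the optimal actions of a random sample of agents, as in Arora et al. [14]. It reweights actions by large factors, in the manner of [15, 16], and finishes with continuous greedy [3]. The lower bounds use the hidden layers of [6] and the idea of making a function symmetric where queries land [7, 17]. The new ingredients are an inequality showing that conditioning consumes redundancy (Lemma 1) and a construction that consumes it nearly as slowly as possible (Lemma 8).

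## II. Background Discussion

### A. Higher-order monotonicity

Let $f:2^\Omega\to\mathbb R$ with $f(\emptyset)=0$, and write $f(e|A)=f(A\cup\{e\})-f(A)$. Taking this difference with respect to $k$ distinct elements outside $A$ gives a $k$th difference. We say that $f$ has *order $d$* if its $k$th differences have sign $(-1)^{k+1}$, or vanish, for $1\le k\le d$.

Order two means monotone and submodular. Order three adds that $f(e|A)-f(e|A,e')$ is non-increasing in $A$, which is supermodularity of conditioning. The probabilistic coverage objectives of [1] have every order. A $C^d$ function on an orthant has order $d$ if it vanishes at the origin and its partial derivatives have the same signs.

### B. Mixed strategies

Let $\mathcal X_1,\dots,\mathcal X_n$ partition $\Omega$, and let
$$P=\Big\{x\in\mathbb R_+^\Omega:\ \sum_{e\in\mathcal X_i}x_e\le1\text{ for all }i\Big\}.$$
Given $x\in P$, each agent $i$ independently selects $e\in\mathcal X_i$ with probability $x_e$, and otherwise selects nothing. Let $S$ be the resulting set and $F(x)=\mathbb E f(S)$.

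A partial derivative of $F$ in actions of distinct agents is an expected difference of $f$. Derivatives that repeat an agent vanish. Hence $F$ inherits the sign conditions of $f$.

Define the *conditional redundancy* $W_x=-\nabla^2F(x)$ and $W_x(u,v)=u^\top W_xv$. At order three, the entries of $W_x$ are non-negative and non-increasing in $x$. We use the norm $\|z\|=\sum_i\max_{e\in\mathcal X_i}|z_e|$, so that $|\langle z,u\rangle|\le\|z\|$ for $u\in P$.

## III. Problem Statement

Each agent $i$ selects at most one of the $m\ge2$ actions in $\mathcal X_i$. Let $X^\star=\{o_1,\dots,o_n\}$ be optimal, with indicator vector $O$. A *step* is a batch of evaluations of $f$ on arbitrary sets, chosen using the results of all earlier batches. A planner from [1] with $n_d$ partitions uses $n_d$ steps in this sense.

As in [1], the inter-agent redundancies are
$$w_{ij}=\max_{e\in\mathcal X_i,\,e'\in\mathcal X_j}f(e)-f(e|e')\quad(i\ne j),$$
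and we set $w_{ii}=0$. At order three, $w_{ij}$ bounds the corresponding entries of every $W_x$. A problem is *$\Lambda$-diffuse*, for $\Lambda\ge1$, if
$$n\Big(\sum_{i,j}w_{ij}^2\Big)^{1/2}\le\Lambda f(X^\star).\tag{1}$$
This is the Euclidean analogue of $\alpha$-redundancy. It holds when every $w_{ij}\le\Lambda f(X^\star)/n^2$. More generally, $\Lambda^2=o(n)$ is attainable whenever $\alpha$ is bounded and $\max w_{ij}=o(f(X^\star)/n)$.

We will compare solutions against discounted copies of the optimum. For weights $\theta\in[0,1]^\Omega$, let $V=\theta O$ be the entrywise product, and define
$$v_i=f(o_i|o_1,\dots,o_{i-1}),\qquad \mathrm{loss}(\theta)=\sum_iv_i(1-\theta(o_i)).$$
Then, for all $x\in P$,
$$\langle\nabla F(x),V\rangle\ge f(X^\star)-\mathrm{loss}(\theta)-F(x).\tag{2}$$
To see this, put $v_i'=\mathbb E f(o_i|S,o_1,\dots,o_{i-1})$. Submodularity gives $v_i'\le v_i$ and $v_i'\le\partial_{o_i}F(x)$, and monotonicity gives $\sum_i(v_i-v_i')\le F(x)$. Weighting by $\theta(o_i)\le 1$ and summing proves (2).

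## IV. Analysis using Conditional Redundancy

Suppose that $u$ is about as redundant with $V$ as $V$ is with itself, and that moving along $u$ gains little. The next lemma shows that this move must remove some of the redundancy within $V$.

**Lemma 1 (Conditioning consumes redundancy):** Let $f$ have order three. Let $x,u,V\in P$, $H>0$ and $0<\xi_0\le a$, with $x+au+32aV\in P$. Suppose
$$W_x(u,u)\le2H,\qquad W_x(V,V)\le H,\qquad F(x+au)-F(x)\le a^2H.\tag{3}$$

(i) If $W_{x+\xi_0u}(u,V)\ge H/3$, then $\Psi(x)-\Psi(x+au)\ge H/256$, where
$$\Psi(z)=\int_{\xi_0/24}^{32a}W_{z+\beta V}(V,V)\,\frac{d\beta}{\beta}.$$

(ii) If $f$ has order four and $W_x(u,V)\ge H/3$, then $W_x(V,V)-W_{x+au}(V,V)\ge H/256$.

*Proof:* Let $\phi(\xi,\beta)=F(x+\xi u+\beta V)$, and put $A=-\phi_{\xi\xi}$, $B=-\phi_{\beta\beta}$ and $C=-\phi_{\xi\beta}$. These three functions are non-negative and non-increasing in both variables. Put
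$$\nu=\phi_{\xi\beta\beta}=-B_\xi=-C_\beta\ge0.$$
Since $C_\xi=A_\beta$, along a ray $\xi=\kappa\beta$ we have
$$\frac{d}{d\beta}(C-\kappa A)=C_\beta-\kappa^2A_\xi\ge-\nu.\tag{4}$$

Fix $0\le\kappa\le1/32$, so that $\kappa A\le H/16$. By (3), $\phi_\xi(0,0)\le aH+aA(0,0)/2\le2aH$. As $\phi_\xi\ge0$, it follows that
$$C(32a\kappa,32a)\le C(0,32a)\le\frac{\phi_\xi(0,0)}{32a}\le\frac H{16}.$$
Therefore, whenever $C(\kappa\beta_0,\beta_0)\ge H/4$, integrating (4) gives
$$\int_{\beta_0}^{32a}\nu(\kappa\beta,\beta)\,d\beta\ge H/8.\tag{5}$$

For (i), take $\beta_0=\xi_0/24$. Integrating $\nu$ over a rectangle in both orders gives
$$\int_0^{\xi_0}\big(C(\xi,0)-C(\xi,\beta_0)\big)d\xi=\int_0^{\beta_0}\big(B(0,\beta)-B(\xi_0,\beta)\big)d\beta\le\frac{H\xi_0}{24}.$$
So some $\xi\in[\xi_0/2,\xi_0]$ has $C(\xi,\beta_0)\ge H/3-H/12=H/4$. By monotonicity of $C$, (5) holds for every $\kappa\le1/32$. Integrate (5) over $\kappa$ and substitute $\xi=\kappa\beta$:
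$$\frac H{256}\le\int_{\beta_0}^{32a}\int_0^{\beta/32}\nu\,d\xi\,\frac{d\beta}\beta\le\int_{\beta_0}^{32a}\big(B(0,\beta)-B(a,\beta)\big)\frac{d\beta}\beta.$$

For (ii), use (5) with $\beta_0=0$ and $\kappa=1/32$. Order four gives $\nu(\xi,\beta)\le\nu(\xi,0)$, and hence $B(0,0)-B(a,0)=\int_0^a\nu(\xi,0)\,d\xi\ge H/256$. ■

The two parts explain the two exponents. The planner below spends about $(\log m)/L$ steps confining the redundancy and the relevant scales $\beta$ to ranges of ratio $e^{O(L)}$. At order four, each further step removes a constant fraction of the redundancy, so $O(L)$ steps finish the job. At order three, the removal may be spread over $O(L)$ scales, and $O(L^2)$ steps are needed.

## V. Planners with Few Sequential Steps

Fix $0<\epsilon\le1/2$. We add dummy actions, if necessary, so that $m$ is large in terms of $\epsilon$. One step of singleton evaluations determines $f(X^\star)$ within a factor $n$. By trying all powers of two in parallel, we may scale $f$ so that $1/2\le f(X^\star)\le1$. The entries of $\nabla F$ and $W$ are then means of variables in $[0,1]$, so one step of sampling estimates them to any inverse-polynomial accuracy with high probability.

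### A. Estimating redundancy with the optimum

**Lemma 2 (Estimation by guessing):** Let $f$ have order three and satisfy (1). Fix $x,y\in P$, weights $\theta$, $V=\theta O$ and $p\in(0,1)$. One step produces $m^k$ candidate pairs $(c,Q)$, where $k=O(\Lambda^2p^{-2}\log m)$. With probability at least $1-p$, one candidate satisfies:

(i) $\|c-W_yV\|\le1$.

(ii) $Q\subseteq P$ is a polytope containing every vector between $0$ and $V$, and $W_x(u,u)\le W_x(V,V)+8$ for all $u\in Q$.

Linear functions can be maximized over $Q$ by linear programming.

*Proof:* Draw agents $I_1,\dots,I_k$ independently and uniformly, and enumerate their actions. Consider the candidate in which these actions are $o_{I_1},\dots,o_{I_k}$, and put $\tilde V=\frac nk\sum_l\theta(o_{I_l})\mathbf 1_{o_{I_l}}$. Then $\mathbb E\tilde V=V$.

We use Massart's inequality [18]: for a finite set $Z\subset\mathbb R^k$ and independent random signs $\sigma$, $\mathbb E\max_{z\in Z}|\langle\sigma,z\rangle|\le\sqrt{2\ln(2|Z|)}\max_{z\in Z}\|z\|_2$. Together with symmetrization and Jensen's inequality, it gives
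$$\mathbb E\max_{e\in\mathcal X_i}\big|(W_x\tilde V-W_xV)_e\big|\le\Big(\frac{8n\ln(2m)}k\sum_jw_{ij}^2\Big)^{1/2}.$$
Sum over $i$ and apply Cauchy–Schwarz and (1) to obtain $\mathbb E\|W_x\tilde V-W_xV\|\le\Lambda\sqrt{8\ln(2m)/k}$. The same holds at $y$. By Markov's inequality, both norms are at most $1/2$ with probability $1-p/2$.

With probability $1-p/2$, we also have non-negative estimates $\hat W_x,\hat W_y$ with entrywise error at most $1/(2n^2)$. Set $c=\hat W_y\tilde V$, $\omega=\hat W_x\tilde V$ and
$$Q=\{u\in P:\ \|(\hat W_xu-\omega)_+\|\le2\}.$$
Then (i) holds, and $\|\omega-W_xV\|\le1$. As $\hat W_x\ge0$, the set $Q$ contains every vector between $0$ and $V$. For $u\in Q$ and $v\in P$ we have $W_x(u,v)\le W_x(V,v)+4$. Apply this with $v=u$ and then with $v=V$. ■

The planner follows all candidates in parallel, using fresh samples in each step. We analyze the branch on which all guesses are correct.

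### B. Planner design

The parameters that depend on the order are as follows.

- At order three, $L=\lceil(\ln m)^{1/3}\rceil$ and $T_3=J\ell$, where $\ell=2100L$ and $J=\lceil300L/\epsilon\rceil$.
- At order four, $L=\lceil(\ln m)^{1/2}\rceil$ and $T_3=1000L$.

In both cases, set
$$b=\Big\lceil\frac{2\ln m}L\Big\rceil,\quad T=4b+T_3,\quad a=\frac\epsilon{2T},\quad K=Te^L,\quad H_*=\frac{20}{a^2T_3}.$$
For large $m$ we have $2T\le m$, $\ln(768K)\le2L$, $7(K/a)^2\le e^{3L}$ and $30\le H_*\le160T/\epsilon^2$.

Start with $x_1=0$, with every entry of $q_1$ equal to $1/(mT)$, and with $\theta\equiv1$. In step $t\le T$, put $y_t=x_t+aq_t$, obtain a pair $(c_t,Q_t)$, and compute
$$u_t\in\arg\max\{\langle c_t,u\rangle:\ u\in Q_t,\ u\le Kq_t\},\tag{6}$$
$$x_{t+1}=y_t+au_t,\qquad q_{t+1}=q_t+u_t/T.$$
An action $e$ is *capped* in step $t$ if $u_t(e)=Kq_t(e)$. Note that $q_t\in P$ for $t\le T$ and that $x_{T+1}\in\epsilon P$. The planner has four stages.

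1. In the first $2b$ steps, $Q_t=P$ and $c_t$ estimates $\nabla F(y_t)$ within $1$ in norm.
2. In the next $2b$ steps, $(c_t,Q_t)$ comes from Lemma 2 applied to $x_t$, $y_t$ and $\theta$.
3. The next $T_3$ steps also use Lemma 2, with the following changes.
   - At order three, the steps form $J$ intervals of length $\ell$. An action is *spoiled* in an interval if it is capped in more than $\ell/8$ of its steps. After each interval, $\theta(e)$ is halved if $e$ was spoiled, and is otherwise replaced by $\min\{1,1.005\,\theta(e)\}$.
   - At order four, $\theta$ remains $1$ and the constraint $u\le Kq_t$ is dropped.
4. For each step $t$ of stage 3, in parallel, run $T'=\lceil(H_*+8)/\epsilon\rceil$ steps of continuous greedy from $x_{T+1}$. Each step moves from $z$ to $z+hv$, where $h=(1-\epsilon)/T'$ and $v\in Q_t$ maximizes the inner product with an estimate of $\nabla F(z)$ that is accurate to $\epsilon/2$ in norm.

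Every branch then samples a joint action from its final point in $P$. One last step evaluates these and returns the best.

We take $p=\epsilon/(2T)$ in Lemma 2 and estimate gradients with total failure probability $\epsilon/2$. All estimates on the correct branch then succeed with probability at least $1-\epsilon$. The next three lemmas assume this event.

**Lemma 3 (Capped actions):** Among the steps that impose the cap, each action is capped at most $b$ times. If $U_t$ is the current $V=\theta O$ with its capped entries set to zero, then $\langle c_t,u_t\rangle\ge\langle c_t,U_t\rangle$.

*Proof:* The entry $q(e)$ starts at $1/(mT)$, never decreases, and never exceeds $2$. It grows by a factor of at least $K/T=e^L$ whenever $e$ is capped. This happens at most $\ln(2mT)/L\le b$ times.

For the second claim, $U_t\in Q_t$, and a short move from $u_t$ toward $U_t$ violates no cap. By (6), this move cannot increase the objective. ■

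### C. Reducing the redundancy of the optimum

**Lemma 4 (Initial redundancy):** After stage 2, $W_{x_{4b+1}}(O,O)\le e^{3L}$.

*Proof:* In stage 1, the cap and concavity of $F$ along $q_t$ give
$$\langle\nabla F(y_t),u_t\rangle\le\frac Ka\big(F(y_t)-F(x_t)\big)\le\frac Ka.$$
By Lemma 3, $\langle\nabla F(y_t),U_t\rangle\le K/a+2$. Gradients only decrease, and the average of $U_t$ over the stage is at least $O/2$. Hence $\langle\nabla F(x_{2b+1}),O\rangle\le3K/a$.

In stage 2, monotonicity of $W$ gives
$$W_{y_t}(u_t,O)\le\frac KaW_{y_t}(aq_t,O)\le\frac Ka\langle\nabla F(x_t)-\nabla F(y_t),O\rangle\le3(K/a)^2.$$
Thus $W_{y_t}(U_t,O)\le3(K/a)^2+2$. Averaging again yields $W_{x_{4b+1}}(O,O)\le7(K/a)^2\le e^{3L}$. ■

**Lemma 5 (Final redundancy):** In some step $t$ of stage 3, the current weights satisfy $\mathrm{loss}(\theta)\le\epsilon$ and $W_{x_t}(\theta O,\theta O)\le H_*$.

*Proof:* Call a step *quiet* if $F(x_{t+1})-F(x_t)\le a^2H_*=20/T_3$. Since $F\le1$, at most $T_3/20$ steps are not quiet.

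*Order four.* Consider a quiet step with $H=W_{x_t}(O,O)>H_*$. If $W_{y_t}(O,O)\le H/2$, the redundancy has halved. Otherwise, since $O\in Q_t$ and there is no cap,
$$W_{x_t}(u_t,O)\ge W_{y_t}(u_t,O)\ge H/2-2\ge H/3.$$
Lemma 2(ii) and quietness supply (3), so Lemma 1(ii) applies. In both cases the redundancy shrinks by a factor of at most $255/256$. There are at least $950L$ quiet steps, and $e^{3L}(255/256)^{949L}<1$. So the redundancy is at most $H_*$ by the last quiet step.

*Order three.* Let $H_j=W_x(V,V)$, where $x$ and $V$ are taken at the start of interval $j$. The update of $\theta$ always gives $H_{j+1}\le1.005^2H_j\le e^{0.01}H_j$. We claim that if $H_j>H_*$ and at least three quarters of the steps in interval $j$ are quiet, then
$$H_{j+1}\le0.95\cdot1.005^2H_j\le e^{-0.04}H_j.\tag{7}$$

Write $H=H_j$. Let $W'$ be the conditional redundancy at the end of the interval, and let $R$ be the restriction of $V$ to spoiled actions. The next comparison vector is at most $1.005(V-R/2)$, and
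$$W'(V-R/2,V-R/2)\le W'(V,V)-W'(R,V)/2.$$
So (7) holds if $W'(V,V)\le0.9H$ or if $W'(R,V)\ge0.1H$.

Suppose neither holds. Then $W'(V-R,V)\ge0.8H$. Unspoiled actions are uncapped in at least $7/8$ of the steps, so the average of $W'(U_t,V)$ over the interval is at least $0.7H$. Each term is at most $H$, so at least half of the steps have $W'(U_t,V)\ge0.4H$. At least $\ell/4=525L$ of these steps are quiet.

Consider such a step and let $\xi_0=a/K$. The cap gives $x_t+\xi_0u_t\le y_t$. By Lemmas 2(i) and 3,
$$W_{x_t+\xi_0u_t}(u_t,V)\ge W_{y_t}(u_t,V)\ge0.4H-2\ge H/3.$$
Lemma 2(ii) and quietness again supply (3). Since $x_{t+1}\ge x_t+au_t$, Lemma 1(i) gives $\Psi(x_t)-\Psi(x_{t+1})\ge H/256$. However, $\Psi$ is non-negative and non-increasing, and it starts the interval at no more than $H\ln(768K)\le2LH$. This allows at most $512L$ such steps, a contradiction. The claim follows.

It remains to control the loss. An action is spoiled in at most $8b/\ell$ intervals, and $139$ increases undo one halving. Its weight is therefore below one in at most $141\cdot8b/\ell\le2L$ intervals, using $b\le2L^2$. The losses of all intervals sum to at most $2L$, so at most $2L/\epsilon\le J/150$ intervals have loss above $\epsilon$. Also, at most $J/5$ intervals have more than a quarter of their steps not quiet.

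Call the remaining intervals, of which there are at least $J/2$, *useful*. If all of them had $H_j>H_*$, then Lemma 4 and (7) would give, at the last useful interval,
$$\ln H_j\le3L-0.04(J/2-1)+0.01\,J/2<0.$$
This contradicts $H_*\ge30$. ■

### D. Suboptimality and number of steps

**Theorem 6 (Sublogarithmic planning):** Fix $\epsilon>0$ and suppose the problem is $\Lambda$-diffuse for a given $\Lambda$. There is a randomized planner whose output satisfies
$$\mathbb Ef(X)\ge(1-1/e-\epsilon)f(X^\star).$$
It uses $O_\epsilon((\log m)^{2/3})$ steps if $f$ has order three, and $O_\epsilon((\log m)^{1/2})$ steps if $f$ has order four. Its total computation, including evaluations, is $\exp(O_\epsilon(\Lambda^2\log^4m))\,\mathrm{poly}(n,m)$.

*Proof:* Consider the run of stage 4 for the step $t$ given by Lemma 5. The polytope $Q_t$ contains $V$. Every $v\in Q_t$ has $W_z(v,v)\le H_*+8$ for all $z\ge x_t$. By Taylor's theorem and (2),
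$$F(z+hv)-F(z)\ge h\langle\nabla F(z),v\rangle-\frac{h^2}2(H_*+8)\ge h\big(f(X^\star)-3\epsilon-F(z)\big).$$
After $T'$ steps the value is at least $(1-e^{-1+\epsilon})(f(X^\star)-3\epsilon)$. Sampling a joint action preserves this value in expectation. Accounting for the failure probability gives ratio $1-1/e-O(\epsilon)$, and we rescale $\epsilon$.

The number of steps is $T+T'+2=O_\epsilon(T)$. Here $T=O_\epsilon(L^2)$ at order three and $T=O(L)$ at order four. Each branch guesses $kT=O_\epsilon(\Lambda^2T^3\log m)=O_\epsilon(\Lambda^2\log^3m)$ actions and does polynomial work. ■

Spatially extended networks need only be diffuse locally.

**Corollary 6.1 (Limited sensing range):** Suppose $f$ has order three, the agents lie in $\mathbb R^D$, and $w_{ij}=0$ at distances of at least $r_{\max}$. Tile space by cubes of side $r_{\max}$. If the problem restricted to each occupied cube is $\Lambda$-diffuse, then the step and work bounds of Theorem 6 give ratio $2^{-D}(1-1/e-\epsilon)$, regardless of the number of agents per cube.

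*Proof:* Solve all cubes in parallel, and color the cubes by the parities of their coordinates. Conditional redundancies between distinct cubes of one color vanish, so their values add. The union of the solutions is therefore worth at least $2^{-D}$ times the sum of their values. By subadditivity, the optima of the cubes sum to at least $f(X^\star)$. ■

## VI. Objectives that Require Many Steps

In this section, $x\in\mathbb R_+^{r+1}$ records how much of each of $r+1$ hidden levels a set contains. Write $|x|=\sum_jx_j$ and $y_t=x_t+\dots+x_{r+1}$. Subscripts on functions denote partial derivatives.

### A. Hidden levels

Let $\delta=1/r$ with $r\ge4$, and let $0<\eta\le\delta$. A function $G$ of order $d$ is an *$(r,\eta)$-ladder* if:

- $|G(x)-x_{r+1}|\le\delta$ everywhere; and
- for $1\le t\le r$, on the region $y_{t+1}\le\eta$, the value $G(x)$ depends only on $x_1,\dots,x_t$ and $y_{t+1}$.

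The next lemma adapts the argument of [6] to partition matroids and higher orders.

**Lemma 7 (One level per step):** Let $G$ be an $(r,\eta)$-ladder of order $d\ge2$, and let $m\ge R^r$, where $R=\lceil2/(\delta\eta)\rceil$. There is a $\Lambda$, depending only on $G$ and $d$, with the following property. For any randomized planner with fewer than $r$ steps and $\exp(o(n))$ evaluations, and all large $n$, some $\Lambda$-diffuse problem of order $d$ has $\mathbb Ef(X)\le13(d+1)\delta f(X^\star)$.

*Proof:* Give each action an independent level in $\{1,\dots,r+1\}$, with $\Pr(\text{level}>j)=R^{-j}$ for $j\le r$. For a set $S$, let $nx_j$ count its actions at level $j$. Define
$$f(S)=\Phi(\delta|x|+G(x)),\qquad\Phi(z)=1-(1-z)_+^{d+1}.$$
By the chain rule, every term of a $k$th derivative of this composition has sign $(-1)^{k+1}$. Differences of $f$ are integrals of these derivatives, so $f$ has order $d$.

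Each agent has an action at level $r+1$ with probability at least $1-1/e$. With probability $1-o(1)$, at least half of the agents do, and then $f(X^\star)\ge1/4$. Also $w_{ij}\le C/n^2$, where $C$ bounds the second derivatives of the composition on $|x|\le2$. So (1) holds with $\Lambda=\max\{1,4C\}$.

Fix the planner's random choices. Consider an idealized run in which step $t$ is answered as though every level above $t$ were $t+1$. Its queries in step $t$ depend only on the values $\min\{\text{level},t\}$. Given these values, each action of level at least $t$ has level above $t$ independently with probability $1/R$.

A query with $|S|\ge n/\delta$ has value $1$ in both runs. For a smaller query, $ny_{t+1}$ is binomial with mean at most $\eta n/2$, so $\Pr(y_{t+1}>\eta)\le e^{-\eta n/6}$. When $y_{t+1}\le\eta$, the idealized answer is correct. A union bound shows that the two runs agree with probability $1-o(1)$.

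Treating the output as a query in step $r$ also shows that it has $x_{r+1}\le\eta$ with probability $1-o(1)$. Its value is then at most $(d+1)(2\delta+\eta)\le3(d+1)\delta$. Averaging over the instances with $f(X^\star)\ge1/4$ completes the proof. ■

### B. Hiding one level at order three

Fix a smooth function $\varrho$ on $\mathbb R_+$ with $\varrho=0$ on $[0,1]$, with $0\le\varrho'\le1$, and with $\varrho'=1$ on $[2,\infty)$. Then $z-2\le\varrho(z)\le z$.

A *profile* is a pair $(M,Z)$ with $Z\in C^3$, $Z(0)=0$, $\nabla Z(0)=0$ and
$$0\le Z_j\le M,\qquad Z_{jk}\ge0,\qquad Z_{jkl}\le0.$$
The associated function $G=M|x|-Z$ has order three. The next lemma makes $G$ symmetric near the origin while barely increasing its largest redundancy.

**Lemma 8 (Flattening):** Let $D$ be an integer larger than an absolute constant, and let $(M,Z)$ be a profile in at most $D$ variables. Let $H,s>0$. Suppose $Z_{jk}\le H$ everywhere, and $Z_j\le D^{-7}Hs$ whenever $|x|\le2Ds$. Then there is a profile $(M^+,Z^+)$, with associated function $G^+$, such that:

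(i) $Z^+_{jk}\le(1+10/D)H$, $\ Z_j^+\le Z_j+2Hs$, $\ M^+\le M+2Hs$, and $G\le G^+\le G+3Hs^2$.

(ii) $G^+(x)$ is determined by $G(x)$, $|x|$ and the coordinates exceeding $s/D^2$. If there are no such coordinates, it is determined by $|x|$.

*Proof:* Rescale so that $H=s=1$. Put $\sigma=D^{-2}$, $\lambda=1-3/D$, $\mu=1+10/D$ and $\omega(x)=e^{-\lambda|x|}$. Define
$$p(x)=\sum_j\sigma\varrho(x_j/\sigma),\qquad E(x)=(1-p(x)/D)_+^D,$$
$$Z^+=(1-E)Z+\frac\mu{\lambda^2}\big(\omega-1+\lambda|x|\big),\qquad M^+=M+\frac\mu\lambda.$$

We have $|x|-2/D\le p\le|x|$, so $E$ is supported in $|x|\le2D$. On this region, $Z_j\le D^{-7}$ and $Z\le2D^{-6}$. The first three derivatives of $(1-p/D)_+^D$ with respect to $p$ are bounded in absolute value by $e^{-\lambda p}\le e^{2/D}\omega$. Consequently $|E_j|\le e^{2/D}\omega$, and $E_j=0$ if $x_j\le\sigma$. The second and third partial derivatives of $E$ are $O(D^4)\,\omega$.

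By the product rule and $Z_{jkl}\le0$,
$$Z^+_{jkl}\le|E_j|Z_{kl}+|E_k|Z_{jl}+|E_l|Z_{jk}+O(D^{-2})\,\omega-\mu\lambda\omega.\tag{8}$$
At most one of the first three terms can be large. All three vanish outside the support of $E$, and also when $x_j,x_k,x_l\le\sigma$. Otherwise, suppose by symmetry that $x_j>\sigma$. Second derivatives of $Z$ are non-increasing, so $Z_{jl}\le Z_l/x_j\le D^{-5}$, and likewise $Z_{jk}\le D^{-5}$. Hence (8) is at most
$$\big(e^{2/D}+O(D^{-2})-\mu\lambda\big)\,\omega\le0$$
for large $D$, because $\mu\lambda=1+7/D-30/D^2$.

Thus $Z^+_{jk}$ is non-increasing. It equals $\mu$ at the origin and equals $Z_{jk}+\mu\omega\ge0$ for $|x|>2D$, so it lies in $[0,\mu]$ everywhere. It follows that $Z_j^+$ is non-decreasing. It is zero at the origin and at most $M^+$ for $|x|>2D$, so it lies in $[0,M^+]$. We therefore have a profile. The remaining claims follow from
$$Z_j^+=(1-E)Z_j-E_jZ+\frac\mu\lambda(1-\omega),\qquad G^+=G+EZ+\frac\mu{\lambda^2}(1-\omega),$$
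since $Z=M|x|-G$, and $E=1$ when no coordinate exceeds $\sigma$. ■

### C. Lower bounds at every order

**Theorem 9 (Necessary steps):** For each $d\ge2$ and all sufficiently large $m$, there are $\Lambda=\Lambda(m,d)$ and an integer $r$ with
$$r=\begin{cases}\Omega(\log m/\log\log m)&d=2,\\ \Omega\big((\log m/\log\log m)^{2/3}\big)&d=3,\\ \Omega_d(\sqrt{\log m})&d\ge4,\end{cases}$$
such that the following holds. Any randomized planner with fewer than $r$ steps and $\exp(o(n))$ evaluations has, for all large $n$, expected ratio $O_d(1/r)$ on some $\Lambda$-diffuse problem of order $d$.

*Proof:* By Lemma 7, it suffices to construct ladders with $\ln(1/\eta)$ equal to $O(\ln r)$, $O(\sqrt r\ln r)$ and $O_d(r)$, respectively. We then take $r$ as large as $R^r\le m$ permits.

*Order two.* This case is essentially the construction of [6]. Take $\eta=\delta/(2r)$ and $G=x_{r+1}+\sum_{j\le r}\psi(x_j)$. Here $\psi$ is smooth, concave and non-decreasing, equals the identity on $[0,\eta]$, and is at most $2\eta$.

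*Order three.* Let $r=k^2$, $D=20r$ and $\rho=D^{10}$. Begin with $G=x_{r+1}$, which is the profile $(1,0)$. We introduce $x_r,x_{r-1},\dots,x_1$ in this order, in $k$ sweeps of $k$ operations each. Operation $c$ of sweep $g$ adds the term $M(1-e^{-x_i})$ to $G$ for the new variable $x_i$. It then applies Lemma 8 with
$$s=\rho^{c-k-1},\qquad H=(1+10/D)^{c-1}h_g,\qquad h_g=\rho^{g+k+1}.$$
Within a sweep, the scale grows geometrically while $H$ stays in $[h_g,2h_g]$. Between sweeps, the scale resets and $H$ grows.

We check the hypotheses of Lemma 8 by induction. Adding the new term preserves the profile conditions. It contributes $M(1-e^{-x_i})\le M|x|$ to $Z_i$ and at most $M$ to $Z_{ii}$. Each earlier operation increased $M$ by at most $4\rho^{g+k-1}$, so $M\le h_g/\rho$.

At the start of sweep $g$, all second derivatives of $Z$ are at most $2h_g/\rho$. Together with Lemma 8(i), these facts give $Z_{jl}\le H$ at each operation. They also give
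$$Z_j\le\frac{2h_g}\rho|x|+\frac{4kh_gs}\rho,$$
where the last term bounds the effect of earlier flattenings in this sweep. For $|x|\le2Ds$, the right side is at most $8Dh_gs/\rho\le D^{-7}Hs$, as required.

Each operation increases $G$ by an amount between $0$ and $M+3Hs^2\le7h_k$. The final function therefore satisfies $0\le G-x_{r+1}\le\rho^{2k+2}$.

Every threshold $s/D^2$ is at least $\eta_0=\rho^{-k-1}$. We claim that after $x_i$ is processed, for each $t$ with $i-1\le t\le r$, the function depends only on $x_i,\dots,x_t$ and $y_{t+1}$ on the region $y_{t+1}\le\eta_0$. For $t\ge i$, this is inherited through the first part of Lemma 8(ii). For $t=i-1$, it is the second part.

Finally, replace $G(x)$ by $\zeta G(x/\zeta)$ with $\zeta=\delta\rho^{-2k-2}$. The result is a ladder with $\eta=\delta\rho^{-3k-3}$, so $\ln(1/\eta)=O(\sqrt r\ln r)$.

*Order $d\ge4$.* For a small constant $\tau=\tau(d)\le1/2$, let
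$$G(x)=1-e^{-y_1}-\sum_{i=1}^r\tau^i\varrho'(x_i)e^{-y_{i+1}}+\tau^{r+1}\varrho(x_{r+1}).$$
On $y_{t+1}\le1$, this depends only on $x_1,\dots,x_t$ and $y_{t+1}$. With $\varphi(z)=e^{-z}-\tau(1-\varrho'(z))$, telescoping gives
$$G=1-\sum_{i=1}^r\tau^{i-1}\varphi(x_i)e^{-y_{i+1}}+\tau^r\big(\tau\varrho(x_{r+1})-e^{-x_{r+1}}\big).$$
The function $\varphi$ differs from $e^{-z}$ only on $[0,2]$. For small $\tau$, we therefore have $(-1)^j\varphi^{(j)}\ge0$ for $0\le j\le d$. The last term also has the required derivative signs for small $\tau$, since $\varrho'\ge0$ and $\varrho''$ is supported in $[1,2]$. So $G$ has order $d$.

By monotonicity and the first formula, $\tau^{r+1}(x_{r+1}-2)\le G\le1+\tau^{r+1}x_{r+1}$. Hence $\delta G(x/\eta)$, with $\eta=\delta\tau^{r+1}$, is a ladder, and $\ln(1/\eta)=O_d(r)$. ■

## VII. Results and Discussion

Theorems 6 and 9 apply to the same problems and the same model. The hard instances have $\Lambda$ independent of $n$, and on them the planner uses polynomially many evaluations in $n$. The bounds match up to a factor $(\log\log m)^{2/3}$ at order three, and up to constants at every higher fixed order. For fixed $m$, the planner's work remains subexponential in $n$ whenever $\Lambda^2=o(n)$.

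The lower bounds also show that neither assumption of [1] suffices alone for a constant number of steps. The order-three instances exclude this for supermodularity of conditioning. The order-two instances exclude it for bounded redundancy: there $G$ is linear near the origin, so $w_{ij}=O(1/n^2)$ with an absolute constant for large $n$, and $\alpha=O(1)$.

The results have three limitations. First, the planner is centralized, and its constants and its enumeration make it a bound on sequential depth rather than a practical method. Second, we do not know whether $O((\log m)^{2/3})$ steps and $\mathrm{poly}(n,m)$ evaluations suffice for all objectives of order three. Lemma 1 needs no diffuseness, and (1) enters only through Lemma 2. Third, the hard instances depend on $d$, so Theorem 9 gives no lower bound for coverage objectives, which have all orders at once.

## VIII. Conclusion

On large networks with diffuse redundancy, supermodularity of conditioning reduces the number of sequential steps from at least $\Omega(\log m/\log\log m)$ to $(\log m)^{2/3+o(1)}$. A fourth order of monotonicity reduces it to $\Theta(\sqrt{\log m})$, and no higher fixed order improves the exponent. The cause is that an objective cannot hide good actions behind redundant ones without spending some of the redundancy among the good actions. Extending the upper bounds to sparse redundancy graphs with polynomial work is the main remaining problem.

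## References

[1] M. Corah and N. Michael, "Distributed submodular maximization on partition matroids for planning on large sensor networks," in *Proc. IEEE Conf. on Decision and Control*, 2018.

[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions-II," *Polyhedral Combinatorics*, vol. 8, pp. 73–87, 1978.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, no. 6, pp. 1740–1766, 2011.

[4] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," arXiv:1706.04082, 2017.

[5] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in greedy submodular maximization," arXiv:1807.10639, 2018.

[6] E. Balkanski and Y. Singer, "The adaptive complexity of maximizing a submodular function," in *Proc. ACM Symp. Theory of Computing*, 2018.

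[7] W. Li, P. Liu, and J. Vondrák, "A polynomial lower bound on adaptive complexity of submodular maximization," arXiv:2002.09130, 2020.

[8] E. Balkanski, A. Rubinstein, and Y. Singer, "An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model," arXiv:1811.03093, 2018.

[9] C. Chekuri and K. Quanrud, "Parallelizing greedy for submodular set function maximization in matroids and beyond," arXiv:1811.12568, 2018.

[10] P. Cervenjak, J. Gan, and A. Wirth, "Fast parallel algorithms for submodular $p$-superseparable maximization," arXiv:2311.13123, 2023.

[11] S. Foldes and P. L. Hammer, "Submodularity, supermodularity, and higher-order monotonicities of pseudo-Boolean functions," *Math. Oper. Res.*, vol. 30, no. 2, pp. 453–461, 2005.

[12] N. Korula, V. Mirrokni, and M. Zadimoghaddam, "Online submodular welfare maximization: Greedy beats 1/2 in random order," in *Proc. ACM Symp. Theory of Computing*, 2015.

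[13] A. Gupta and R. Levin, "Fully-dynamic submodular cover with bounded recourse," arXiv:2009.00800, 2020.

[14] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," in *Proc. ACM Symp. Theory of Computing*, 1995.

[15] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, pp. 488–499, 1995.

[16] R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari, and G. Schwartzman, "Distributed approximation of maximum independent set and maximum matching," in *Proc. ACM Symp. Principles of Distributed Computing*, 2017.

[17] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, vol. 42, no. 1, pp. 265–304, 2013.

[18] P. Massart, "Some applications of concentration inequalities to statistics," *Ann. Fac. Sci. Toulouse Math.*, vol. 9, no. 2, pp. 245–303, 2000.
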